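# Wiring diagrams for stable phase locking in spiking Haken Lighthouse networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The firing rate of a periodically driven Haken Lighthouse neuron depends on the relative timing of its inputs, but not on its own phase. We ask which wiring diagrams nevertheless permit stable phase locking, for identical sigmoidal neurons with $\alpha$-function synapses that each have at least one input and fire once per cycle. For fixed delays the answer is a marriage condition. Some choice of weights and delays gives an asymptotically stable phase-locked state if and only if there is a neuron such that every set of $n\ge1$ other neurons has at least $n+1$ presynaptic partners. When this holds, the weights alone can make almost every firing pattern exponentially stable, for arbitrary delays and any period close to, but different from, that of an uncoupled neuron. The condition fails for every bipartite network. We then let conduction speeds follow the white matter plasticity rule of Coombes, Thul, Ruschel and Nicks, with gains small enough to keep spikes in order and with plasticity affecting only their arrival times. A reciprocally connected network without autapses can now lock stably, for suitable parameters, if and only if it is connected and at most one neuron has a single neighbour. Plasticity can therefore lock networks, such as even rings, that no fixed delays can lock.

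## 1. Introduction

Much of theoretical neuroscience concerns what the wiring of a circuit implies for its activity. For oscillators coupled through phase differences, one version of this question has a familiar answer. The linearisation about a locked state is a graph Laplacian, and it can be made stable precisely when some node has a directed path to every other [1]. Spiking networks need not obey this rule. Haken's Lighthouse model [2], in which a neuron fires whenever a synaptically driven angle completes a turn, is simple enough for the corresponding rule to be found exactly.

The theory of this model has advanced considerably in the last two years. Coombes [3] analysed synchrony, waves and bumps, and observed that an isolated neuron has a flat phase response curve. For a linear firing-rate function his characteristic equation has a neutral root in every network mode, a degeneracy reminiscent of non-leaky integrate-and-fire networks [4]. Coombes, Thul, Ruschel and Nicks [5] derived existence and stability equations for phase-locked states with a nonlinear rate function and arbitrary delays. They also introduced a rule for activity-dependent myelination, which they studied by a formal slow–fast reduction. Related rules have been explored for phase oscillators [6, 7].

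In each network whose stability is worked out in [5], every neuron has an autapse. This matters, because a Lighthouse neuron compares its inputs only with each other, and an autapse makes its own spike one of those inputs. It is not clear that a network without autapses can correct phase errors at all. We therefore ask which graphs can carry a stable phase-locked state, and whether plastic delays change the answer.

We give two classifications, both for identical neurons that each have an input and fire once per cycle. Theorem 1 treats directed graphs with fixed delays. If a marriage condition fails, no phase-locked state is asymptotically stable at any coupling strength. If it holds, almost every pattern can be stabilised for any delays, at periods near the uncoupled one. Theorem 2 treats reciprocal graphs without autapses under the rule of [5], with the arrival convention and the bound on gains given in Sec. 6. Here the only obstructions are disconnection and the presence of two leaves. Both theorems concern the nonlinear spiking system, and neither uses averaging.

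The closest question that we know of in the spiking literature is the design problem of Memmesheimer and Timme [8], who parameterised the networks of phase-resetting neurons that generate a given pattern. In control theory, Belabbas [9] asked which zero patterns contain a stable matrix, a problem that still lacks a general characterisation [10]. Our obstruction is related to the counting and topological arguments behind competitive exclusion [11, 12]. Our construction borrows the idea of stabilising one mode at a time from Fisher and Fuller [13] and Davison [14], and uses a theorem of Lovász [15]. The main work is to show that synaptic weights and plastic fibres supply the non-vanishing determinants that this method needs.

Sections 2 and 3 describe the model and its phase-locked states. We derive the obstruction in Sec. 4 and show in Sec. 5 that it is the only one. Section 6 treats white matter plasticity, and Sec. 7 discusses limitations and extensions. The return map used to define stability is constructed in Appendix A.

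## 2. The Lighthouse model on a graph

Let $G$ be a directed graph on $V=\{1,\dots,N\}$, $N\ge2$, with loops (autapses) allowed. We write $\mathcal N(i)$ for the set of neurons that project to $i$, and assume throughout that it is non-empty. For $I\subseteq V$ we put $\mathcal N(I)=\bigcup_{i\in I}\mathcal N(i)$. *Weights on $G$* are real numbers $w_{ij}$ that vanish for $j\notin\mathcal N(i)$. Given delays $\tau_{ij}\ge0$, the dynamics is

$$
\dot\theta_i=S(\psi_i),\qquad \psi_i(t)=\sum_j w_{ij}\sum_m\eta(t-T_j^m-\tau_{ij}),\tag{1}
$$

where $T_j^m$ are the times at which $\theta_j$ crosses a multiple of $2\pi$. As in [5] we take

$$
S(u)=\frac1{1+e^{-\beta(u-h_0)}},\qquad \eta(t)=\alpha^2te^{-\alpha t}H(t),
$$

with $H$ the Heaviside function. The constants $\alpha,\beta>0$ and $h_0\in\mathbb R$ are arbitrary and fixed. An uncoupled neuron has period $T_0=2\pi/S(0)$.

We say that $G$ satisfies the *marriage condition* if there is a neuron $r$ such that

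$$
|\mathcal N(I)|\ge|I|+1\quad\text{for every non-empty } I\subseteq V\setminus\{r\}.\tag{M}
$$

This is Hall's condition with a surplus of one, which Postnikov calls the dragon marriage condition [16].

## 3. Phase-locked states

Successive firing times satisfy

$$
\int_{T_i^{m-1}}^{T_i^m}\mathrm dt\,S(\psi_i(t))=2\pi.\tag{2}
$$

A phase-locked state has $T_i^m=mT+x_i$. We call $x$ its *pattern*, and choose the labels $m$ so that $x_i\in[0,T)$. Spikes from $j$ reach $i$ at times $y_{ij}=x_j+\tau_{ij}$ modulo $T$. With $P(t)=\sum_m\eta(t-mT)$, equation (2) becomes

$$
\mathcal H_i(T,x):=\int_0^T\mathrm dt\,S(X_i(t))=2\pi,\qquad X_i(t)=\sum_jw_{ij}P(t-y_{ij}).\tag{3}
$$

On $[0,T]$ we have $P(t)=C_1e^{-\alpha t}(t+C_2)$ with $C_1,C_2>0$. Thus $P$ is positive and Lipschitz, and $P(t)=P(t-\tau)$ can hold on an interval only if $\tau\in T\mathbb Z$. Since $\eta$ is the Green's function of $(1+\alpha^{-1}\partial_t)^2$, every continuous $T$-periodic function $F$ satisfies

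$$
(1-\alpha^{-1}\partial_z)^2\int_0^T\mathrm ds\,F(s)P(s-z)=F(z).\tag{4}
$$

Linearising (2) with $\delta T_i^m=u_i\zeta^{-m}$ gives $\mathcal M(\zeta)u=0$, where

$$
\mathcal M_{ij}(\zeta)=(1-\zeta)\nu_i\delta_{ij}-w_{ij}\sum_{p\ge0}\zeta^p\int_{x_i-T}^{x_i}\mathrm dt\,S'(X_i(t))\,\eta'(t+pT-y_{ij})\tag{5}
$$

and $\nu_i=S(X_i(x_i))>0$. Up to a factor $\zeta=e^{-\lambda}$, this is the characteristic matrix of [5]. It is analytic for $|\zeta|<e^{\alpha T}$ and depends continuously on the weights. We write $\mathcal M_i$ for its $i$th row and $e_i$ for the $i$th unit row vector.

Summing the series at $\zeta=1$ gives

$$
\mathcal M_{ij}(1)=\frac{\partial\mathcal H_i}{\partial x_j},\qquad \sum_{j\in\mathcal N(i)}\frac{\partial\mathcal H_i}{\partial x_j}=0.\tag{6}
$$

The second identity holds because a common shift of the inputs only translates the integrand in (3). Note that $\mathcal H_i$ does not depend on $x_i$ unless $i$ has an autapse.

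We also need the system in which the right-hand side of (2) is replaced by a number $\vartheta_i$ close to $2\pi$. Appendix A proves the following.

**Lemma 1.** *Near a phase-locked state, the dynamics modulo time translation is given by a finite-dimensional return map $\Pi_\vartheta$, which is $C^1$ in the state and in $\vartheta$. Its fixed points are phase-locked states of the system with thresholds $\vartheta$. If the only zero of $\det\mathcal M$ in $|\zeta|\le1$ is a simple zero at $\zeta=1$, then the original state is an exponentially stable fixed point of the unperturbed map.*

Stability of a phase-locked state will always mean stability of this fixed point.

## 4. An obstruction to phase locking

If (M) fails then (6) forces extra neutral modes. These alone do not exclude asymptotic stability, since nonlinear terms might damp them. We therefore use the following theorem of Horn [17].

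*Let $U_0\subset U_1\subset U_2$ be non-empty convex subsets of a Banach space, with $U_0,U_2$ compact and $U_1$ relatively open in $U_2$. Let $\Pi$ be a continuous map of $U_2$ into the space. Suppose that for some $n\ge1$ we have $\Pi^k(U_1)\subset U_2$ for $1\le k<n$ and $\Pi^k(U_1)\subset U_0$ for $n\le k<2n$. Then $\Pi$ has a fixed point in $U_0$.*

Suppose that some weights and delays on $G$ give an asymptotically stable phase-locked state. The corresponding fixed point is Lyapunov stable and attracts a small closed ball uniformly. Hence Horn's inclusions hold, with a positive margin, for three concentric balls and some $n$. They involve only finitely many iterates, so they also hold for $\Pi_\vartheta$ whenever $\vartheta$ is close to $(2\pi,\dots,2\pi)$. By Lemma 1, the equation $\mathcal H(T,x)=\vartheta$ is solvable for all such $\vartheta$.

Fix $x_1=0$. Then $\mathcal H$ is a $C^1$ map from an open subset of $\mathbb R^N$ to $\mathbb R^N$, and its image contains a ball. By Sard's theorem its Jacobian is non-singular somewhere. At that point $\partial\mathcal H/\partial x$ has $N-1$ linearly independent rows. Let $r$ label the remaining row, and take a non-empty $I\subseteq V\setminus\{r\}$. The rows indexed by $I$ are supported on $\mathcal N(I)$ and each has zero sum, so they lie in a space of dimension $|\mathcal N(I)|-1$. Their independence gives $|I|\le|\mathcal N(I)|-1$.

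We conclude that *an asymptotically stable phase-locked state can exist only if $G$ satisfies* (M).

## 5. Sculpting a stable state

For the converse we fix the delays, the period and the pattern. We start from a network in which this pattern has $N$ neutral modes, and then damp all but one of them in turn.

### 5.1 Neurons with a single input

The integral $\int_0^T\mathrm dt\,S(wP(t))$ has a positive derivative in $w$ and equals $TS(0)$ at $w=0$. For $T$ near $T_0$ there is therefore a unique small $w$ for which it equals $2\pi$, and $w$ has the sign of $T_0-T$. Give each neuron a *main input* $\pi(i)\in\mathcal N(i)$ of weight $w$, and set all other weights to zero. Every pattern then solves (3).

Put $Y(t)=S'(wP(t))$, and let $Q(s)=w\int_0^s\mathrm dt\,Y(t)\eta'(t)$ for $s\ge0$, with $Q(s)=0$ for $s<0$. We have

$$
Q(\infty)=\int_0^T\mathrm dt\,\frac{\mathrm d}{\mathrm dt}S(wP(t))=0.
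$$

Hence, for $s\ge0$,

$$
Q(s)=-w\int_s^\infty\mathrm dt\,Y(t)\eta'(t)=wS'(0)\eta(s)+O\big(w^2(1+s)e^{-\alpha s}\big).
$$

With $s_p=x_i-y_{i\pi(i)}+pT$, the $p$th integral in (5), multiplied by $w$, is $Q(s_p)-Q(s_{p-1})$. Since $s_{-1}<0$, summation by parts gives

$$
\mathcal M_i(\zeta)=(1-\zeta)\nu_i\big(e_i-B_i(\zeta)e_{\pi(i)}\big),\qquad B_i(\zeta)=\frac1{\nu_i}\sum_{p\ge0}\zeta^pQ(s_p).\tag{7}
$$

Write $b_i=B_i(1)$. The estimate for $Q$ gives $B_i(\zeta)=O(w)$ on $|\zeta|\le1$ and $\nu_ib_i=wS'(0)P(s_0)+O(w^2)$, uniformly in the delays and the pattern. Since $P$ has a positive minimum, there is a $\delta_0>0$, depending only on $S$ and $\eta$, such that for $0<|T-T_0|<\delta_0$

$$
|B_i(\zeta)|<1\ \text{ on } |\zeta|\le1,\qquad wb_i>0.\tag{8}
$$

All constructions below use a period in this range.

### 5.2 Adding a second input

Suppose that the weights into the neurons of a set $I$ have been modified while preserving (3), and that every other neuron still has only its main input. Let $D_I(\zeta)$ be the determinant whose $i$th row is $\mathcal M_i(\zeta)$ for $i\in I$ and $e_i-B_i(\zeta)e_{\pi(i)}$ otherwise. By (7),

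$$
\det\mathcal M(\zeta)=(1-\zeta)^{N-|I|}D_I(\zeta)\prod_{i\notin I}\nu_i.\tag{9}
$$

We call $I$ *tuned* if $D_I$ has no zero in $|\zeta|\le1$. The empty set is tuned, by (8) and diagonal dominance. If $V\setminus\{r\}$ is tuned for some $r$, then the state is exponentially stable by Lemma 1.

Let $I$ be tuned and $i\notin I$. Give $i$ a second input $k\ne\pi(i)$ of small weight $\varepsilon$. Since $\partial\mathcal H_i/\partial w_{i\pi(i)}>0$, we can preserve (3) by an $O(\varepsilon)$ change in the main weight. Only the $i$th row of $\mathcal M$ changes. By (6),

$$
\mathcal M_i(1)=\varepsilon\big(K'(\xi)+o(1)\big)\,g,\qquad g=e_k-e_{\pi(i)},\tag{10}
$$

where $\xi=y_{ik}-y_{i\pi(i)}$ and

$$
K(\xi)=\int_0^T\mathrm dt\,Y(t)P(t-\xi).
$$

By (4), $(1-\alpha^{-1}\partial_\xi)^2K=Y$. On $[0,T]$ the function $Y$ is the restriction of a non-constant real-analytic function on $\mathbb R$, so the same is true of $K$. The set $\Xi$ of zeros of $K'$ is therefore finite modulo $T$. Since $K$ is periodic, $K'$ takes both signs.

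As $\varepsilon\to0$, $D_{I\cup\{i\}}$ converges to $\nu_i(1-\zeta)D_I$, uniformly on a closed disc of radius greater than one on which $D_I$ has no zero. By Rouché's theorem it has exactly one zero $\zeta_\varepsilon$ in that disc for small $\varepsilon$. This zero is real and tends to $1$. Moreover $D_{I\cup\{i\}}(\zeta)/(\zeta_\varepsilon-\zeta)\to\nu_iD_I(\zeta)$ on the boundary of the disc, and hence inside it. Setting $\zeta=1$ shows that $\zeta_\varepsilon-1$ has the sign of $D_{I\cup\{i\}}(1)/D_I(1)$. Together with (10), this proves the following.

**Lemma 2.** *Let $I$ be tuned, and let $\Delta$ be the determinant obtained from $D_I(1)$ by replacing row $i\notin I$ with $g$. If $\xi\notin\Xi$ and $\Delta\ne0$, then $I\cup\{i\}$ is tuned for all sufficiently small $\varepsilon$ such that $\varepsilon K'(\xi)\Delta/D_I(1)>0$.*

### 5.3 Choosing the inputs

It remains to choose the two inputs of each neuron, and an order of tuning, so that $\Delta$ never vanishes. We use Lovász's theorem [15]: *if the union of any $n\ge1$ members of a finite family of finite sets has at least $n+1$ elements, then one can choose a pair from each member so that the pairs are the distinct edges of a forest.*

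Assume (M), and apply this theorem to the sets $\mathcal N(i)$, $i\ne r$. The forest has $N-1$ edges, so it is a spanning tree on $V$. Each edge of this tree joins two inputs of the neuron that *owns* it. For the edge owned by $i$, let the main input $\pi(i)$ be the end farther from $r$, and let the second input $\rho(i)$ be the nearer end. Then $\pi$ permutes $V\setminus\{r\}$. Choose $\pi(r)\in\mathcal N(r)$ arbitrarily.

For $I\subseteq V\setminus\{r\}$, let $J_I$ have rows $e_{\rho(i)}-e_{\pi(i)}$ for $i\in I$ and $e_i-b_ie_{\pi(i)}$ otherwise. If $I$ has been tuned by repeated use of Lemma 2, then (10) gives

$$
\frac{\Delta}{D_I(1)}=\frac{\det J_{I\cup\{i\}}}{\det J_I}.\tag{11}
$$

To evaluate these determinants, recall that for any map $f:V\to V$ the matrix with rows $e_v-\gamma_ve_{f(v)}$ has determinant

$$
\prod_C(1-\gamma_C),\qquad \gamma_C=\prod_{v\in C}\gamma_v,\tag{12}
$$

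where $C$ runs over the cycles of $f$. In $J_I$, move each row $i\ne r$ to position $\pi(i)$, and divide it by $-1$ if $i\in I$ and by $-b_i$ otherwise. The result has the form just described, with

$$
(f(v),\gamma_v)=\begin{cases}(\rho(i),\,1),&v=\pi(i),\ i\in I,\\ (i,\,1/b_i),&v=\pi(i),\ i\notin I\cup\{r\},\\ (\pi(r),\,b_r),&v=r.\end{cases}
$$

Steps of the first kind move towards the root of the tree. A cycle that avoids $r$ must therefore contain a step of the second kind, and so has $|\gamma_C|>1$ by (8). Only a cycle through $r$ can make the determinant vanish.

We control this cycle through the order of tuning. Take first the owners of the edges along the tree path from $\pi(r)$ to $r$, in the order in which these edges are traversed. Take the other neurons afterwards in any order. Until the path is complete, $r$ has no preimage under $f$ and lies on no cycle. Once it is complete, the cycle through $r$ consists of the step to $\pi(r)$ followed by this path, and has $\gamma_C=b_r<1$. This includes the case $\pi(r)=r$, where the path is empty.

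Thus $\det J_I\ne0$ at every stage. Lemma 2 tunes $V\setminus\{r\}$ whenever all the lags $\xi_i=y_{i\rho(i)}-y_{i\pi(i)}$ avoid $\Xi$. Unused edges of $G$ can then be given small weights of either sign, with the main weights adjusted to preserve (3). The function $\det\mathcal M$ changes continuously and still vanishes at $\zeta=1$, so stability is retained.

Finally, (8) and (12) show that the signs of the ratios (11) do not depend on the pattern. The lags $\xi_i$ can be prescribed independently, because they belong to the edges of a tree. Since $K'$ takes both signs, we can choose them so that each second input has the same sign as $w$. With Sec. 4, this completes the classification.

**Theorem 1.** *Let $G$ be a directed graph in which every neuron has an input.*

*(i) If $G$ violates* (M)*, then no weights on $G$ and no fixed delays give an asymptotically stable phase-locked state of* (1).

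*(ii) If $G$ satisfies* (M)*, take any delays and any $T$ with $0<|T-T_0|<\delta_0$. For every pattern $x$ outside a finite union of hypersurfaces $x_j-x_k=\mathrm{const}\pmod T$, there are weights, non-zero on every edge of $G$, for which $(T,x)$ is an exponentially stable phase-locked state. For a non-empty open set of patterns, the weights can all be taken excitatory if $T<T_0$ and all inhibitory if $T>T_0$.*

### 5.4 Examples

If every neuron has an autapse then $\mathcal N(I)\supseteq I$. Condition (M) then says that each non-empty set avoiding $r$ receives an edge from outside, or equivalently that every neuron can be reached from $r$. This is the usual criterion for phase oscillators.

Suppose instead that every edge runs between two classes $V_0\ni r$ and $V_1$. Taking $I=V_1$ in (M) gives $|V_0|\ge|V_1|+1$, while $I=V_0\setminus\{r\}$ gives $|V_1|\ge|V_0|$. Hence no bipartite network can lock stably. This includes the two-node network of [5] once its autapses are removed, and any excitatory–inhibitory network without connections inside either population.

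Call $G$ *reciprocal* if $j\in\mathcal N(i)$ implies $i\in\mathcal N(j)$. For a connected regular reciprocal graph, counting edges gives $|\mathcal N(I)|\ge|I|$. Equality forces $I$ to be closed under walks of length two, and if $G$ is not bipartite the only non-empty such set is $V$. These graphs can therefore lock stably exactly when they are not bipartite. In particular, a nearest-neighbour ring without autapses can lock stably if and only if $N$ is odd.

The smallest example without autapses is the triangle. Take $r=1$, main weights $w_{12},w_{23},w_{32}$ and second weights $w_{31},w_{21}$. Then

$$
\det J_\emptyset=1-b_2b_3,\qquad \det J_{\{3\}}=-b_2(1-b_1),\qquad \det J_{\{2,3\}}=-(1-b_1).
$$

For $w>0$ the construction uses $|w_{21}|\ll|w_{31}|\ll w$, with $w_{31}K'(\xi_3)<0<w_{21}K'(\xi_2)$.

## 6. White matter plasticity

We now take $G$ reciprocal and without autapses, and let the delays $\tau_{ij}=d_{ij}/c_{ij}$ evolve by the rule of [5]:

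$$
\tau_w\dot c_{ij}=c_{ij}^0-c_{ij}+\kappa_{ij}\tanh\big(\sigma_{ij}(a_{ij}-h_{ij})\big),\qquad a_{ij}(t)=\int_{t-\tau_{ij}(t)}^t\mathrm ds\,S(\psi_j(s)).\tag{13}
$$

Here $\tau_w$, $d_{ij}$, $c^0_{ij}$ and $\sigma_{ij}$ are positive. A fibre with $\kappa_{ij}=0$ is given the fixed baseline delay $\tau^0_{ij}=d_{ij}/c^0_{ij}$. We assume

$$
0\le\kappa_{ij}<c^0_{ij},\qquad 2\kappa_{ij}d_{ij}<\tau_w(c^0_{ij}-\kappa_{ij})^2.\tag{14}
$$

The interval $|c_{ij}-c_{ij}^0|\le\kappa_{ij}$ is then invariant, and on it the speed is positive and $|\dot\tau_{ij}|<1$.

A changing delay requires a convention for spikes in transit. We let a spike emitted at $T_j^m$ arrive at the unique time $A$ with $A-\tau_{ij}(A)=T_j^m$, and contribute $w_{ij}\eta(t-A)$ to $\psi_i$. In a phase-locked state the speeds are required to be $T$-periodic. We continue to write $y_{ij}$ for the arrival times, so that (3) still holds.

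### 6.1 Arrival times as events

The right-hand side of the speed equation in (13) has derivative at most $-1$ with respect to $c_{ij}$. For a $T$-periodic input $\psi_j$ it therefore has a unique $T$-periodic solution in the invariant interval, with Floquet multiplier $\mu_{ij}\in(0,1)$.

The travel time of a spike determines the speed at the moment of its arrival. Integrating (13) from that moment gives an equation for the next arrival. We may thus treat arrivals on plastic fibres as additional events. Lemma 1 continues to hold, with one extra row and column of the characteristic matrix for each plastic fibre (Appendix A).

The diagonal entry for such a fibre is $(1-\dot\tau_{ij}(y_{ij}))(1-\mu_{ij}\zeta)$. Indeed, with all other events held fixed, a displacement $\delta A$ of one arrival corresponds to a perturbation $(1-\dot\tau_{ij})\delta A$ of the delay, and this is multiplied by $\mu_{ij}$ over one period.

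In our construction the plastic fibres will point away from the root of a tree. Their block of the characteristic matrix is then triangular, and so is invertible on a neighbourhood of $|\zeta|\le1$. We eliminate it, and write $\mathcal M(\zeta)$ for the resulting $N\times N$ Schur complement, whose determinant has the same zeros there. At $\zeta=1$ the elimination gives the response of the periodic arrival times to a change of pattern, so that

$$
\mathcal M_i(1)=\sum_j\frac{\partial\mathcal H_i}{\partial y_{ij}}\nabla_xy_{ij}.
$$

Suppose that the second input $k$ in Sec. 5.2 arrives on a plastic fibre, while all main inputs and all fibres leaving $i$ have fixed delays. Again only row $i$ changes with $\varepsilon$. Equation (10) and Lemma 2 therefore hold, with the same proof, for

$$
g=\nabla_xy_{ik}-e_{\pi(i)}.\tag{15}
$$

The arrival time $y_{ik}$ now depends on the inputs to $k$. If $i$ is one of them, the fibre can return information about the phase of $i$ and play the part of an autapse.

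### 6.2 The response of a plastic fibre

Consider the fibre from $k$ to $i$, drop its indices, and suppose that $\tau^0\notin T\mathbb Z$. Measure time from a spike of $k$. The input to $k$ is then $X(t)=\sum_lw_{kl}P(t-z_l)$, where $z_l=y_{kl}-x_k$. The travel time $t_*=y_{ik}-x_k$ solves $t_*=\tau(t_*)$.

Write $\chi(u)=\tanh(\sigma u)$. Under variations $\delta z_l$, the variation of the periodic speed is the periodic solution of

$$
\tau_w\,\delta\dot c=-(1+O(\kappa))\,\delta c-\kappa\chi'(a-h)\sum_lw_{kl}\,\delta z_l\int_{t-\tau}^t\mathrm ds\,S'(X(s))P'(s-z_l).
$$

The travel time varies according to $(1-\dot\tau)\,\delta t_*=-(d/c^2)\,\delta c$, evaluated at $t_*$.

As $\kappa\to0$ we have $\tau\to\tau^0$ and $\dot\tau\to0$ uniformly. From now on let $a(t)=\int_{t-\tau^0}^t\mathrm ds\,S(X(s))$. Let $\omega$ be the $T$-periodic function that is proportional to $e^{t/\tau_w}$ on $(\tau^0-T,\tau^0]$ and has unit integral over a period. Variation of constants gives

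$$
\delta t_*=\frac{\kappa d}{(c^0)^2}\sum_lw_{kl}\,\delta z_l\,\phi_{z_l}(h)+o(\kappa),\tag{16}
$$

where

$$
\phi_z(h)=\int_0^T\mathrm dt\,\omega(t)\chi'(a(t)-h)\int_{t-\tau^0}^t\mathrm ds\,S'(X(s))P'(s-z).
$$

Each $\phi_z$ is a real-analytic function of the threshold $h$. We call the fibre *resolving* if the functions $\phi_{z_l}$, $l\in\mathcal N(k)$, are linearly independent. Independence is witnessed by a determinant at finitely many values of $h$, so it survives small changes in $X$ and in the $z_l$.

We show that fibres are generically resolving when $k$ has only its main input, so that $X(t)=wP(t-z_{\pi(k)})$. In this case $a'(t)=S(X(t))-S(X(t-\tau^0))$ vanishes on no interval, because $w\ne0$ and $\tau^0\notin T\mathbb Z$.

First, $\phi_{z_{\pi(k)}}$ is not identically zero. Its inner integral equals $a'(t)/w$, and integration by parts gives

$$
w\tau_w\,\phi_{z_{\pi(k)}}(h)=\chi(a(\tau^0)-h)-\int_0^T\mathrm dt\,\omega(t)\chi(a(t)-h).
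$$

Suppose that this vanished for all $h$, and expand it in powers of $e^{-2\sigma h}$ as $h\to\infty$. The first two non-constant terms show that, with respect to the density $\omega$, the function $e^{2\sigma a}$ has mean $e^{2\sigma a(\tau^0)}$ and mean square $e^{4\sigma a(\tau^0)}$. Its variance would be zero and $a$ would be constant, a contradiction.

Second, for every open interval $U$ the functions $\phi_z$, $z\in U$, span a space of infinite dimension. Exchanging the order of integration gives

$$
\phi_z=-\partial_z\int_0^T\mathrm ds\,S'(X(s))\,\Psi_s\,P(s-z),\qquad \Psi_s(h)=\int_s^{s+\tau^0}\mathrm dt\,\omega(t)\chi'(a(t)-h).
$$

Suppose that the span had finite dimension. A finite-dimensional space of functions is closed under pointwise limits, so integration and differentiation in $z$ again produce families with finite-dimensional span. By (4) the $\Psi_z$, $z\in U$, would be such a family. On a subinterval that avoids the jumps of $\omega(z)$ and $\omega(z+\tau^0)$, so would

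$$
\partial_z\Psi_z(h)=\omega(z+\tau^0)\,\chi'(a(z+\tau^0)-h)-\omega(z)\,\chi'(a(z)-h).
$$

Distinct translates of $\chi'$ have disjoint sets of complex poles and are linearly independent. Only finitely many translates could therefore occur in this family. However, $\omega$ is injective modulo $T$, so $\omega(z+\tau^0)\ne\omega(z)$. The translate by $a(z)$ thus occurs with a non-zero coefficient, even if $a(z+\tau^0)=a(z)$. Since $a$ takes infinitely many values on every interval, this is a contradiction.

We can therefore fix $z_{\pi(k)}$ and choose the remaining $z_l$ one at a time, each in an arbitrary interval, while keeping the functions independent. With baseline delays, $z_l=x_l+\tau^0_{kl}-x_k$, and these can be varied independently through the $x_l$. This proves the following.

**Lemma 3.** *Suppose that $\tau^0_{ik}\notin T\mathbb Z$, that $k$ has only its main input, and that the fibres into $k$ have their baseline delays. Then the fibre from $k$ to $i$ is resolving for an open dense set of patterns.*

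### 6.3 Phase locking in reciprocal networks

Two obstructions survive plasticity. If $G$ is disconnected, shifting one component in time gives a curve of fixed points of the return map, so none is asymptotically stable.

Suppose next that two neurons $i$ and $j$ are leaves, meaning that each has a single neighbour. For a leaf, the integral in (3) is a function of the period alone. If there were an asymptotically stable state, the argument of Sec. 4 would give a phase-locked state for all thresholds in an open set. The $C^1$ curve $T\mapsto(\mathcal H_i(T),\mathcal H_j(T))$ would then cover an open subset of the plane, which is impossible.

Now let $G$ be connected with at most one leaf, and let all baseline delays lie outside $T\mathbb Z$. Choose a spanning tree of $G$ and root it at one of its leaves $r$, taking the leaf of $G$ if there is one. Let $\pi(r)$ be the only child of $r$. For $i\ne r$, let $\rho(i)$ be the parent of $i$, and let $\pi(i)$ be any other neighbour of $i$. Only the fibres from $\rho(i)$ to $i$ will be made plastic.

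Start from the network of Sec. 5.1, with baseline delays. Fix a pattern for which all these fibres are resolving and all the lags $y_{i\rho(i)}-y_{i\pi(i)}$ avoid $\Xi$. By Lemma 3 such patterns form an open dense set. We tune the neurons other than $r$ with parents before children, maintaining three properties of the set $I$ already treated.

(a) The set $I$ is tuned.

(b) For every $L\subseteq V\setminus(I\cup\{r\})$, replacing each row $l\in L$ of $D_I(1)$ by $e_{\rho(l)}-e_l$ gives a non-zero determinant.

(c) Each $k\in I\cup\{r\}$ receives a non-zero weight from each of its children, and the fibres from $k$ to its children are resolving.

For $I=\emptyset$, properties (a) and (c) hold by construction. The determinant in (b) has the form (12), up to sign, with each $\gamma_v$ equal to $1$ or $b_v$. Steps from child to parent cannot form a cycle, so every cycle has $|\gamma_C|<1$. Hence (b) holds too.

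For the inductive step, take $i\notin I\cup\{r\}$ whose parent $k$ lies in $I\cup\{r\}$. For each set $L$ in (b) that contains $i$, let $v=v^L$ be the vector of cofactors of row $i$. Property (b) says that $v_k-v_i\ne0$. Let $\delta z_l$ be the derivative of $z_l=y_{kl}-x_k$ when the pattern moves in the direction $v$. The fibre from $i$ to $k$ has a fixed delay, so (c) gives

$$
w_{ki}\,\delta z_i=w_{ki}(v_i-v_k)\ne0.
$$

Since the fibre from $k$ to $i$ is resolving, the analytic function $R_L(h)=\sum_lw_{kl}\,\delta z_l\,\phi_{z_l}(h)$ is not identically zero. There are finitely many sets $L$, so we can choose the threshold $h=h_{ik}$ with $R_L(h)\ne0$ for all of them.

Now give this fibre a gain $\kappa>0$. By (15) and (16),

$$
g\cdot v=v_k-v_{\pi(i)}+\frac{\kappa d}{(c^0)^2}R_L(h)+o(\kappa).
$$

This is non-zero for every $L$ and all small $\kappa>0$, whether or not $v_k=v_{\pi(i)}$. Fix such a $\kappa$, small enough that (14) holds, the lag at $i$ still avoids $\Xi$, and the fibres from $i$ to its children are still resolving.

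For $L=\{i\}$, the number $g\cdot v$ is the determinant $\Delta$ of Lemma 2. A small weight $w_{ik}$ of the appropriate sign therefore gives (a) for $I\cup\{i\}$. The row $\mathcal M_i(1)$ is now a non-zero multiple of $g$, so the inequalities $g\cdot v^L\ne0$ give (b). Finally, give small non-zero weights to the inputs from those children of $i$ that still have weight zero, adjusting the main weight to preserve (3). This changes only row $i$, since no fibre leaving $i$ is yet plastic. If these weights and $w_{ik}$ are small enough, then (a), (b) and the resolving property persist, and (c) holds for $I\cup\{i\}$.

After $N-1$ steps the set $V\setminus\{r\}$ is tuned, which gives the second classification.

**Theorem 2.** *Let $G$ be a reciprocal graph without autapses or isolated neurons. Let the delays evolve by* (13)*, with the arrival convention above.*

*(i) If $G$ is disconnected or has at least two leaves, then no weights and no plasticity parameters satisfying* (14) *give an asymptotically stable phase-locked state.*

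*(ii) Otherwise, take any $T$ with $0<|T-T_0|<\delta_0$, and any positive $\tau_w,\sigma_{ij},d_{ij},c^0_{ij}$ with $d_{ij}/c^0_{ij}\notin T\mathbb Z$. For an open dense set of patterns $x$ there are weights on $G$, thresholds $h_{ij}$ and gains $\kappa_{ij}$ satisfying* (14) *for which $(T,x)$ is an exponentially stable phase-locked state. Only $N-1$ fibres need to be plastic.*

Even rings, hypercubes of dimension at least two, and complete bipartite graphs with at least two neurons in each class all fall under both Theorem 1(i) and Theorem 2(ii). In these networks, freezing the delays at any values whatever removes every asymptotically stable phase-locked state.

The stable states of a bipartite network also lie outside the mechanisms emphasised in [5]. For constant delays, shifting the firing times of one class gives another solution of (3) and merely translates each $a_{ij}(t)$ in time. The cycle averages that enter the slow flow of [5] are unchanged, so that flow cannot select the phase between the classes. Likewise, a commensurate state has $\tau_{ij}\equiv p_{ij}T$ and $a_{ij}\equiv2\pi p_{ij}$ for integers $p_{ij}$. The same shift then gives a curve of exact solutions, so no commensurate state of a bipartite network is asymptotically stable.

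## 7. Discussion

We have determined which wiring diagrams allow stable phase locking in the Lighthouse model, for directed graphs with fixed delays and for reciprocal graphs without autapses under white matter plasticity. With fixed delays a neuron constrains only the relative timing of its inputs. The marriage condition says that these constraints can be arranged to fix all $N-1$ relative phases. Once that is possible, they can also be made restoring.

Plasticity changes the information available to a neuron. The travel time along a plastic fibre reflects the inputs received by the sender, so a reciprocal connection can replace an autapse. In a bipartite network the phase between the two classes is held by the variation of conduction speed within a cycle, which is the effect that averaging discards. For such networks the frozen states are never normally hyperbolic, and a slow–fast reduction would have to retain the phase between the classes as a further slow variable.

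These results have several limitations. The constructions use periods near $T_0$ and a hierarchy of small weights, and give no lower bound on convergence rates or basin sizes. For biologically slow myelination the variation of speed within a cycle is very small, and we make no claim about its importance in the presence of noise. The obstructions hold at all coupling strengths, but concern only states in which each neuron fires once per cycle. Theorem 2 also uses the convention that a changing delay shifts a synaptic response without rescaling it.

Two questions follow naturally. The first is to classify directed graphs under plasticity, and to find the least number of plastic fibres that a given graph requires. The second is quantitative: among graphs that satisfy (M), it would be useful to know how the best attainable locking rate depends on network size, and how much is gained by each autapse.

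## Appendix A

Here we prove Lemma 1, treating fixed and plastic delays together. There are $n$ types of event: the firing of each neuron, and the arrival of a spike on each plastic fibre. Label them so that, on the phase-locked state, the event of type $q$ and generation $m$ occurs at $E_q^m=mT+x_q$ with $x_q\in[0,T)$. A firing time is determined by (2), with threshold $\vartheta_i$. An arrival time is determined by the condition that $A-\tau_{ij}(A)$ equals the emission time, with (13) integrated from the previous arrival.

The kernel $\eta$ is Lipschitz, and $\eta'$ is continuous away from the origin. By dominated convergence, an integral of $S(\psi_i)$ is a $C^1$ function of its limits and of the arrival times, even when events coincide. The right-hand side of (13) is therefore $C^1$ in time, speed and arrival times, and so are its solutions. All the event equations are thus $C^1$. The same argument, with the exponential decay of $\eta'$, shows that $\mathcal H$ is $C^1$ in $(T,x)$.

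Near the locked state, the equations for generation $m$ involve no later generation. By causality, the derivative of equation $q$ with respect to $E_{q'}^m$, $q'\ne q$, vanishes at the locked state unless $x_{q'}<x_q$. The Jacobian with respect to generation $m$ is therefore triangular when the types are ordered by $x_q$. Its diagonal entries are $\nu_i>0$ or $1-\dot\tau_{ij}>0$. The implicit function theorem determines each generation uniquely from the earlier ones.

The past can be described by finitely many variables. Choose $n_0$ so large that all spikes of generations before $m-n_0$ have arrived before any time that enters the equations for generation $m+1$. For the $\alpha$-function, these old events enter only through the vectors

$$
Z_q^m=\sum_{m'<m-n_0}e^{-\alpha(mT-E_q^{m'})}\begin{pmatrix}1\\ mT-E_q^{m'}\end{pmatrix}.
$$

We obtain $Z_q^{m+1}$ by adding the term with $m'=m-n_0$ and multiplying by

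$$
\Lambda(T)=e^{-\alpha T}\begin{pmatrix}1&0\\T&1\end{pmatrix}.
$$

The last $n_0+1$ generations of event times, measured from $mT$, together with the $Z_q^m$, therefore evolve under a map $\Phi$ that is $C^1$ in the state and in $\vartheta$.

In $\mathrm{Id}-\zeta\,\mathrm D\Phi$, eliminate the earlier stored generations and the vectors $Z_q$. The stored generations contribute a factor one to the determinant. Each $Z_q$ contributes $\det(\mathrm{Id}-\zeta\Lambda)=(1-\zeta e^{-\alpha T})^2$. The remaining block is $\mathcal M(0)^{-1}\mathcal M(\zeta)$, where $\mathcal M$ is the $n\times n$ characteristic matrix of the event equations. Hence

$$
\det(\mathrm{Id}-\zeta\,\mathrm D\Phi)=(1-\zeta e^{-\alpha T})^{2n}\,\frac{\det\mathcal M(\zeta)}{\det\mathcal M(0)}.
$$

The map $\Phi$ commutes with time translation. Measuring all times from the latest firing of neuron 1 gives the quotient map $\Pi_\vartheta$. At the unperturbed fixed point,

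$$
\det(\mathrm{Id}-\zeta\,\mathrm D\Phi)=(1-\zeta)\det(\mathrm{Id}-\zeta\,\mathrm D\Pi).
$$

Under the hypothesis of Lemma 1, all eigenvalues of $\mathrm D\Pi$ lie strictly inside the unit circle. Since $\Pi$ is $C^1$, the fixed point is exponentially stable.

Finally, at a fixed point of $\Pi_\vartheta$, one generation translates the whole state by some time $T'$ close to $T$. The stored events of each type are then equally spaced by $T'$. The sums over old events, measured from the latest firing of neuron 1, solve an affine fixed-point equation with linear part $\Lambda(T')$. Its solution is unique, and so equals the value for $T'$-periodic trains. The fixed point is therefore a phase-locked state of period $T'$ with thresholds $\vartheta$.
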